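# The Price of Bounded Cellwise Influence on the Simplex: Sharp Efficiency Bounds for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Templ (2026) introduced the cellwise influence function of a compositional estimator and showed that it can be bounded. We determine how small the bound can be made at a given efficiency, which is Hampel's optimality problem for this influence function. At every logistic-normal model the problem splits into one scalar problem per part, up to a factor that is bounded independently of the number $D$ of parts and equals $1+O(D^{-2})$ at spherical models. We then find the exact exponents of the scalar problem at both ends of its range. For the centre, a standardised sensitivity $g$ costs an excess variance of $\exp\{(\pi/4+o(1))g^{-2}\}$ as $g\to0$ and $\exp\{-(\pi/4+o(1))g^{2}\}$ as $g\to\infty$. For the covariance, the variation matrix and the principal components, the exponents are $\pi^2/(4g)$ and $-\pi g/4$. Huber's clipping and single-frequency Fourier scores miss these exponents, while scores built from parabolic cylinder functions attain them. In high dimensions a sharp threshold results. At covariance $\sigma^2\mathbf I$, the best efficiency of a covariance functional with sensitivity $c\sigma^2/\ln D$ tends to one if $c>\pi^2/4$ and to zero if $c<\pi^2/4$.

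*MSC 2020:* 62F35, 62H12, 30H20

## 1 Introduction

Suppose that a laboratory measures fifty elements in each of many soil samples, and that now and then one reading is wrong by an unknown factor. The analyst wants a centre and a covariance that such errors barely move, and is prepared to give up some precision on clean data. How much protection does a given loss of precision buy?

Templ (2026) supplied the quantity in which to ask this. Multiplying part $j$ by $\delta$ moves the isometric log-ratio (ilr) vector by $(\ln\delta)\mathbf v_j$, for a known direction $\mathbf v_j$. The cellwise influence function (CIF) is the first-order effect of doing so in a small fraction of the rows, and its largest norm is the *gross cellwise sensitivity*. That paper shows that the classical estimators have infinite sensitivity. For estimators that apply a bounded $\psi$-function to each ilr coordinate, it gives bounds of order $\sqrt D$ for the centre and $D$ for the covariance. It does not ask what the best possible bound is.

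**Why the rowwise solution does not apply.** For rowwise outliers the problem was solved by Hampel (1974; see also Hampel et al., 1986). One clips the likelihood score, as Huber (1964) did, and the sensitivity cannot fall below a positive floor. Two things change here.

*(a) The constraint is on a smoothed score.* A contaminated cell keeps its clean noise, so the CIF is a Gaussian average of the ordinary influence function. It is an entire function of $\ln\delta$ and cannot be clipped.

*(b) The constraint acts on only $D$ lines.* These lines lie in a space of dimension $D-1$, so no coordinate system separates them.

Earlier work approaches the question from two sides. Alqallaf et al. (2009) defined influence functions for replaced cells in Euclidean space and compared the sensitivities of particular estimators. Centofanti, Hubert and Rousseeuw (2024) derived cellwise influence functions for principal components, and Hubert, Raymaekers and Rousseeuw (2026) survey the field. We know of no optimality theorem for a cellwise influence function.

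On the log scale, a multiplicative error is a mean shift. For univariate mean shifts, Jin and Cai (2007) introduced estimators based on the characteristic function, and Kotekal and Gao (2024) obtained the minimax rates. Diakonikolas et al. (2025) treat rowwise shifts in high dimensions, and Wang, Chai and Gao (2026) treat confidence intervals. The rates of Kotekal and Gao correspond to the orders $g^{-2}$ and $g^{-1}$ of our exponents at small sensitivity. They do not identify the constants, and they address neither the high-efficiency end nor cellwise errors.

We prove three results.

1. **Decoupling of the parts** (Section 3). For every $D\ge3$, every covariance and all sensitivity bounds, the least excess variance is a sum of $D$ values of one scalar function, up to the extreme eigenvalues of an explicit matrix (Theorem 3.1).
2. **Exact exponents** (Section 4). We prove lower bounds on that function at both ends of its range and match them with explicit examples (Theorem 4.1).
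3. **Bounded scores and a sharp threshold** (Section 5). The upper bounds survive if the ordinary influence function must be bounded too (Theorem 5.2). For the covariance, full efficiency is compatible with a sensitivity of order $1/\ln D$, and we find the critical constant (Theorem 5.3).

Section 2 formulates the problem, and Section 6 discusses the assumptions.

## 2 Cellwise influence and efficiency on the simplex

Fix $D\ge3$ and put $p=D-1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless auxiliary parameters have been fixed, in which case they may depend on those.

### 2.1 The optimality problem

Let $\mathbf v_1,\dots,\mathbf v_D\in\mathbb R^p$ be the rows of a contrast matrix, so that $\mathbf v_j^\top\mathbf v_k=1_{\{j=k\}}-1/D$. We identify a composition $\mathbf x$ with its ilr vector $\mathbf w=\sum_j(\ln x_j)\mathbf v_j$. The clean model is logistic normal: $\mathbf w\sim F=N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite.

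The target $\theta$ is a differentiable function, with values in a Euclidean space, either of $\boldsymbol\mu$ (case $r=1$) or of $\boldsymbol\Sigma$ (case $r=2$). Its derivative at the model is $L$. This covers the centre, the ilr covariance, the variation matrix, and simple eigenvalues and their eigenvectors. Matrices carry the Frobenius norm, and $\mathbf a^{\otimes2}=\mathbf a\mathbf a^\top$.

**Definition 2.1** (Cellwise influence; Templ, 2026, Section 5). Let $F_{j,\delta,h}=(1-h)F+hN(\boldsymbol\mu+(\ln\delta)\mathbf v_j,\boldsymbol\Sigma)$. For a functional $T$, put
$$
\operatorname{CIF}_j(T,F,\delta)=\frac{d}{dh}T(F_{j,\delta,h})\Big|_{h=0+},\qquad
\gamma_j^*(T,F)=\sup_{\delta>0}\|\operatorname{CIF}_j(T,F,\delta)\| .
$$

**Definition 2.2** (Regular functionals and least variance). A functional $T$ is *regular at $F$ with score* $\psi$ if it equals $\theta$ at all normal laws near $F$, the function $\psi\in L^2(F)$ has mean zero, and
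$$
\frac{d}{dh}T(P_h)\Big|_{0+}=\frac{d}{dh}\int\psi\,dP_h\Big|_{0+}
$$
along all paths $P_h=F_{j,\delta,h}$ and $P_h=N(\boldsymbol\mu+h\mathbf b,\boldsymbol\Sigma+h\mathbf B)$. For $\boldsymbol\gamma\in(0,\infty)^D$, put
$$
\mathcal V(\boldsymbol\gamma)=\inf\bigl\{\mathbb E_F\|\psi\|^2:\ T\text{ regular with score }\psi,\ \gamma_j^*(T,F)\le\gamma_j\text{ for all }j\bigr\}.
$$

Thus $\psi$ is the ordinary influence function, and $\mathbb E_F\|\psi\|^2$ is the trace of the asymptotic covariance. We write $\mathcal V_0$ for its value at the maximum likelihood functional. The best attainable efficiency is $\mathcal V_0/\mathcal V(\boldsymbol\gamma)$.

The answer will involve the quantities
$$
\sigma_j^2=(\mathbf v_j^\top\boldsymbol\Sigma^{-1}\mathbf v_j)^{-1},\qquad
\mathbf u_j=\sigma_j\boldsymbol\Sigma^{-1/2}\mathbf v_j,\qquad
R_{jk}=\mathbf u_j^\top\mathbf u_k,\qquad
s_j=\sigma_j^r\,\|L(\mathbf v_j^{\otimes r})\| .
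$$
The $\mathbf u_j$ are unit vectors. The number $\sigma_j^2$ is the conditional variance of $\ln(x_j/x_k)$, for any $k\ne j$, given the subcomposition without part $j$. The classical CIF is $(\ln\delta)^rL(\mathbf v_j^{\otimes r})$, so $s_j$ is its norm at $\ln\delta=\sigma_j$. We choose unit vectors $\mathbf e_j$ with $\sigma_j^rL(\mathbf v_j^{\otimes r})=s_j\mathbf e_j$.

### 2.2 Scores as entire functions

Associate with $\psi\in L^2(F)$ its smoothing $M(\mathbf a)=\mathbb E_F\,\psi(\mathbf w+\boldsymbol\Sigma^{1/2}\mathbf a)$. This map sends Hermite polynomials to monomials. By Bargmann (1961), it is an isometry onto the entire functions on $\mathbb C^p$ that are real on $\mathbb R^p$ and have finite *Fock norm*
$$
\|M\|_{\mathcal F}^2=\pi^{-p}\int_{\mathbb C^p}\|M(\mathbf z)\|^2e^{-|\mathbf z|^2}d\mathbf z=\sum_{k\ge0}k!\,\|B_k\|^2 .
\tag{1}
$$
Here $M(\mathbf a)=\sum_k\langle B_k,\mathbf a^{\otimes k}\rangle$, with $B_k$ a vector-valued symmetric tensor. Cauchy–Schwarz gives
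$$
\|M(\mathbf z)\|\le\|M\|_{\mathcal F}\,e^{|\mathbf z|^2/2}.
\tag{2}
$$

**Lemma 2.3** (Characterisation of scores). *Let $\ell(\mathbf a)=L((\boldsymbol\Sigma^{1/2}\mathbf a)^{\otimes r})$. A function $\psi\in L^2(F)$ is the score of a regular functional if and only if $M(\mathbf a)=\ell(\mathbf a)+O(|\mathbf a|^3)$ at the origin. In that case*
$$
\operatorname{CIF}_j(T,F,e^{\sigma_jt})=M(t\mathbf u_j),\qquad
\mathbb E_F\|\psi\|^2=\mathcal V_0+\sum_{k\ge3}k!\,\|B_k\|^2 .
\tag{3}
$$

*Proof.* Normal likelihood ratios are smooth in $L^2(F)$ near $F$, so $\int\psi\,dN(\boldsymbol\mu',\boldsymbol\Sigma')$ is smooth there. By the heat equation, its derivative in the covariance direction $\mathbf b\mathbf b^\top$ is half its second derivative in the mean direction $\mathbf b$. The stated expansion therefore says exactly that this integral vanishes at $F$ and has the same derivative there as $\theta$. Regularity implies both properties.

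Conversely, assume the expansion. Let $N_P$ be the normal law with the mean and covariance of $P$, and put
$$
T(P)=\theta(N_P)+\int\psi\,d(P-N_P).
$$
Then $T=\theta$ at normal laws. The derivatives of $\theta(N_P)$ and $\int\psi\,dN_P$ cancel at $F$, so $T$ has score $\psi$.

The first identity in (3) follows from $\boldsymbol\Sigma^{1/2}\mathbf u_j=\sigma_j\mathbf v_j$. The second follows from (1), since the maximum likelihood functional has $M=\ell$. ∎

**Definition 2.4** (The scalar problem). An entire function $m$ on $\mathbb C$ is *$g$-admissible* if it has finite Fock norm, is real with $|m|\le g$ on $\mathbb R$, and satisfies $m(z)=z^r+O(z^3)$ at the origin. Put
$$
\mathcal E_r(g)=\inf\{\|m-z^r\|_{\mathcal F}^2:\ m\text{ is }g\text{-admissible}\}.
$$

The function $(\sin(\omega z)/\omega)^r$ is $\omega^{-r}$-admissible, so $\mathcal E_r(g)$ is finite for every $g>0$.

## 3 Decoupling of the parts

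The vectors $\mathbf u_j$ are linearly dependent. By Lemma 2.3, however, only the terms of degree at least three are free, and in those degrees the dependence disappears. Write $\mathbf R^{(k)}$ for the matrix with entries $R_{jl}^k$.

**Theorem 3.1** (Decoupling). *Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\mathbf R^{(3)}$, and let $K$ be the condition number of $\boldsymbol\Sigma$. Put*
$$
\Delta(\boldsymbol\gamma)=\sum_{j:\,s_j>0}s_j^2\,\mathcal E_r(\gamma_j/s_j).
$$
*Then, for every $\boldsymbol\gamma$,*
$$
\frac{\Delta(\boldsymbol\gamma)}{\lambda_+}\;\le\;\mathcal V(\boldsymbol\gamma)-\mathcal V_0\;\le\;\frac{\Delta(\boldsymbol\gamma)}{\lambda_-}.
\tag{4}
$$
*Moreover $\frac34K^{-2}\le\lambda_-\le\lambda_+\le\frac32K^2$. If $\boldsymbol\Sigma=\sigma^2\mathbf I$, then $\lambda_-=1-p^{-2}$ and $\lambda_+=1+p^{-3}$.*

*Proof.* *Step 1: the Gram matrices.* The matrix $\mathbf R^{(k)}$ is the Gram matrix of the tensors $\mathbf u_j^{\otimes k}$. By Schur's product theorem, entrywise multiplication by $\mathbf R$ preserves the semidefinite order, and it fixes $\mathbf I$. Hence $\alpha\mathbf I\preceq\mathbf R^{(k)}\preceq\beta\mathbf I$ implies the same bounds for $\mathbf R^{(k+1)}$. In particular,
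$$
\lambda_-\mathbf I\preceq\mathbf R^{(k)}\preceq\lambda_+\mathbf I\qquad(k\ge3).
\tag{5}
$$

The unit vectors $\hat{\mathbf v}_j=\mathbf v_j/\|\mathbf v_j\|$ have mutual inner products $-1/p$. This gives the stated eigenvalues in the spherical case. It also shows that the Gram matrix of the $\hat{\mathbf v}_j\hat{\mathbf v}_j^\top$ has eigenvalues $1-p^{-2}\ge\frac34$ and $1+p^{-1}\le\frac32$. In general,
$$
\sum_jc_j\mathbf u_j\mathbf u_j^\top=\boldsymbol\Sigma^{-1/2}\Bigl(\sum_jc_jk_j\hat{\mathbf v}_j\hat{\mathbf v}_j^\top\Bigr)\boldsymbol\Sigma^{-1/2},
$$
where $k_j=(\hat{\mathbf v}_j^\top\boldsymbol\Sigma^{-1}\hat{\mathbf v}_j)^{-1}$ lies between the extreme eigenvalues of $\boldsymbol\Sigma$. Taking Frobenius norms places the spectrum of $\mathbf R^{(2)}$, and hence that of $\mathbf R^{(3)}$, in $[\frac34K^{-2},\frac32K^2]$.

*Step 2: the lower bound.* Let $T$ satisfy the sensitivity bounds, and put $\mathbf c_{jk}=\langle B_k,\mathbf u_j^{\otimes k}\rangle$. If $s_j>0$, then by (3)
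$$
s_j^{-1}\langle M(t\mathbf u_j),\mathbf e_j\rangle=t^r+s_j^{-1}\sum_{k\ge3}\langle\mathbf c_{jk},\mathbf e_j\rangle t^k
$$
is $(\gamma_j/s_j)$-admissible. Therefore $\sum_{k\ge3}k!\,\|\mathbf c_{jk}\|^2\ge s_j^2\mathcal E_r(\gamma_j/s_j)$. By (5), $\sum_j\|\mathbf c_{jk}\|^2\le\lambda_+\|B_k\|^2$ for $k\ge3$. Summing over $j$ and using (3) gives the lower bound.

*Step 3: the upper bound.* Choose $(\gamma_j/s_j)$-admissible functions $m_j(t)=t^r+\sum_{k\ge3}c_{jk}t^k$. If $s_j=0$, take $m_j(t)=\sin^rt$. For $k\ge3$ define
$$
B_k=\sum_{j,l}\bigl[(\mathbf R^{(k)})^{-1}\bigr]_{jl}\;s_lc_{lk}\;\mathbf e_l\otimes\mathbf u_j^{\otimes k}.
$$
Then $\langle B_k,\mathbf u_j^{\otimes k}\rangle=s_jc_{jk}\mathbf e_j$, and (5) gives $\|B_k\|^2\le\lambda_-^{-1}\sum_js_j^2c_{jk}^2$. The function $M(\mathbf a)=\ell(\mathbf a)+\sum_{k\ge3}\langle B_k,\mathbf a^{\otimes k}\rangle$ thus satisfies
$$
M(t\mathbf u_j)=s_jm_j(t)\,\mathbf e_j,\qquad
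\|M-\ell\|_{\mathcal F}^2\le\lambda_-^{-1}\sum_js_j^2\|m_j-z^r\|_{\mathcal F}^2 .
\tag{6}
$$
Apply Lemma 2.3 and take the infimum over the $m_j$. ∎

**Remark 3.2** (The fingerprint is kept). By (6), the constructed CIF is a scalar multiple of the classical one. For the variation matrix it is therefore supported on row and column $j$. Templ (2026) found this diagnostic pattern for the classical estimator, whose CIF is unbounded.

**Remark 3.3** (A finite-sample form). Let $\hat\theta$ be any estimator based on $n$ independent rows that has finite variance at $F$ and is unbiased at normal laws near $F$. The functional $T(P)=\mathbb E_{P^n}\hat\theta$ is regular with score $\psi(\mathbf w)=\sum_i(\mathbb E[\hat\theta\mid\mathbf w_i=\mathbf w]-\theta)$, and its CIF is the first-order bias of $\hat\theta$. The $n$ centred conditional expectations are mutually orthogonal projections of $\hat\theta-\theta$, so $\mathbb E\|\psi\|^2\le n\,\mathbb E\|\hat\theta-\theta\|^2$. If $\gamma_j^*(T,F)\le\gamma_j$ for all $j$, it follows that
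$$
n\,\mathbb E\|\hat\theta-\theta\|^2\ge\mathcal V_0+\Delta(\boldsymbol\gamma)/\lambda_+\qquad\text{for all }n\text{ and }D.
$$

## 4 Exact exponents for the scalar problem

**Theorem 4.1** (The price of sensitivity $g$). *As $g\to0$,*
$$
\ln\mathcal E_1(g)=\frac{\pi}{4g^2}+O\Bigl(\ln\frac1g\Bigr),\qquad
\ln\mathcal E_2(g)\sim\frac{\pi^2}{4g}.
$$
*As $g\to\infty$,*
$$
\ln\mathcal E_1(g)\sim-\frac{\pi g^2}{4},\qquad
\ln\mathcal E_2(g)\sim-\frac{\pi g}{4}.
$$

The lower bounds are proved in Section 4.1 and the upper bounds in Section 4.2.

### 4.1 Lower bounds

We combine the bound on the real line with (2). Polyanskiy and Wu (2019) use three-lines arguments for bias–variance problems, and Vemuri (2008) applies the Phragmén–Lindelöf principle to Bargmann transforms. Here the sharp constants come from applying (2) along a suitable hyperbola.

We use the principle in the following form. Let $G$ be holomorphic on a closed strip of width $\pi/4$, with $|G(\zeta)|\le\exp(Ce^{2|\zeta|})$ for some $C$. If $|G|\le1$ on both edges, then $|G|\le1$ throughout.

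The next lemma is a local form of classical Bernstein-type inequalities. Its proof is the usual interpolation argument (Boas, 1954, Chapter 11).

**Lemma 4.2** (Local Bernstein inequalities). *Let $f$ be holomorphic on $|\xi|\le\varrho$ with $|f(\xi)|\le e^{|\operatorname{Im}\xi|}$, where $\varrho$ is large. Then $|f'(0)|\le1+C/\varrho$. If also $f(0)=0$, then $|f''(0)|\le2/\pi+C/\varrho$.*

*Proof.* Integrate $f(\xi)/(\xi^2\cos\xi)$ over the largest circle $|\xi|=N\pi$, $N\in\mathbb N$, in the disc. There $|\cos\xi|\ge ce^{|\operatorname{Im}\xi|}$, so the integral is $O(1/\varrho)$. The residue at zero is $f'(0)$. The other residues have total modulus at most $\sum_{k\in\mathbb Z}\pi^{-2}(k+\frac12)^{-2}=1$.

For the second claim, use the even entire function
$$
S(\xi)=\frac{\sin\sqrt{\xi^2+\pi^2/4}}{\sqrt{\xi^2+\pi^2/4}} .
$$
Integrate $f(\xi)/(\xi^3S(\xi))$ over the largest circle $|\xi|=(N+\frac12)\pi$ in the disc. There the square root is $\pm\xi+O(1/\varrho)$, so $|S(\xi)|\ge ce^{|\operatorname{Im}\xi|}/|\xi|$ and the integral is $O(1/\varrho)$. Since $f(0)=0$ and $S(0)=2/\pi$, the residue at zero is $\pi f''(0)/4$.

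The zeros of $S$ are $\pm\xi_k$ with $\xi_k=\pi(k^2-\frac14)^{1/2}$, $k\ge1$, and $|S'(\xi_k)|=\xi_k/(k\pi)^2$. The residues at these points have total modulus at most
$$
\frac2{\pi^2}\sum_{k\ge1}\frac{k^2}{(k^2-\frac14)^2}
=\frac1{2\pi^2}\sum_{k\ge1}\Bigl[\frac1{(k-\frac12)^2}+\frac1{(k+\frac12)^2}+\frac2{k^2-\frac14}\Bigr]=\frac12 ,
$$
because the three sums are $\pi^2/2$, $\pi^2/2-4$ and $4$. ∎

**Proposition 4.3** (Lower bound at small sensitivity). *For all small $g$,*
$$
\mathcal E_1(g)\ge cg^2e^{\pi/(4g^2)},\qquad\mathcal E_2(g)\ge cg^2e^{\pi^2/(4g)}.
$$

*Proof.* Let $m$ be $g$-admissible, and define $A>0$ by $\|m\|_{\mathcal F}=ge^{\pi A^2/8}$. Since $\|m\|_{\mathcal F}\ge1$, the number $A$ is large when $g$ is small. Put
$$
\xi(\zeta)=\frac{A^2}4(\sinh2\zeta+2\zeta),\qquad G(\zeta)=g^{-1}m(A\sinh\zeta)\,e^{i\xi(\zeta)}.
$$
For real $\zeta$ we have $|G|\le1$. For $\zeta=s+i\pi/4$,
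$$
\operatorname{Im}\xi=\frac{A^2}4\cosh2s+\frac{\pi A^2}8=\frac{|A\sinh\zeta|^2}2+\frac{\pi A^2}8,
$$
so $|G|\le1$ by (2). Inequality (2) also gives the required growth condition, so $|G|\le1$ between the two lines. By conjugation symmetry,
$$
|m(A\sinh\zeta)|\le g\,e^{|\operatorname{Im}\xi(\zeta)|}\qquad(|\operatorname{Im}\zeta|\le\pi/4).
$$

The map $\xi(\zeta)/A^2$ does not depend on $A$, is odd, and has derivative one at zero. Hence $\xi$ has an odd inverse $\zeta(\xi)$ on a disc $|\xi|\le cA^2$, with values in the strip and with $A\sinh\zeta(\xi)=\xi/A+O(\xi^3)$.

Lemma 4.2 applies to $f(\xi)=g^{-1}m(A\sinh\zeta(\xi))$, for which $f(0)=0$ and $f^{(r)}(0)=r!/(gA^r)$. It yields $A^2\ge g^{-2}-C$ for $r=1$, and $A^2\ge\pi/g-C$ for $r=2$. Finally, $\|m-z^r\|_{\mathcal F}^2=g^2e^{\pi A^2/4}-r!$. ∎

**Proposition 4.4** (Lower bound at large sensitivity). *For all large $g$,*
$$
\mathcal E_r(g)\ge\exp\{-\pi(g^{1/r}+2)^2/4\}.
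$$

*Proof.* Let $m$ be $g$-admissible, and put $h=m-z^r$ and $A=g^{1/r}+2$. Suppose that $\|h\|_{\mathcal F}\le e^{-\pi A^2/8}$. On the strip $\pi/4\le\operatorname{Re}\zeta\le\pi/2$ put
$$
z=A\sin\zeta,\qquad\Phi(\zeta)=\frac{A^2}4(2\zeta+\sin2\zeta-\pi),\qquad G(\zeta)=\frac{h(z)}{(z+A)^r}\,e^{-\Phi(\zeta)}.
$$
Here $\operatorname{Re}z>0$, so $|z+A|\ge1$.

On the right edge, $z$ is real, $\operatorname{Re}\Phi=0$ and $|h(z)|\le g+z^r\le(z+A)^r$. On the left edge, $\operatorname{Re}\Phi=|z|^2/2-\pi A^2/8$, so $|h(z)|\le e^{\operatorname{Re}\Phi}$ by (2). Hence $|G|\le1$ on the strip.

For real $\zeta$ we have $\Phi=-\int_z^A\sqrt{A^2-t^2}\,dt$. The point $z=A-1$ corresponds to a real $\zeta$ in the strip, so
$$
|h(A-1)|\le(2A)^r\exp\bigl(-\tfrac23\sqrt A\bigr)<1
$$
for large $A$. But $|h(A-1)|\ge(A-1)^r-g\ge1$, a contradiction. ∎

### 4.2 Tightness of the bounds

For $a\ge1$, let $W_0$ and $W_1$ be the even and odd solutions of Weber's equation
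$$
W''(z)+(a+z^2)W(z)=0,\qquad W_0(0)=1,\quad W_1'(0)=1.
$$
These are parabolic cylinder functions. Their behaviour on the real axis settles the case of small $g$, and their behaviour on the imaginary axis settles the case of large $g$.

**Lemma 4.5** (Bounds for Weber's equation). *On $\mathbb R$ we have $|W_0|\le1$ and $|W_1|\le a^{-1/2}$. On $\mathbb C$,*
$$
|W_k(z)|\le C\sqrt a\,|z|^k\,e^{\pi a/8+|z|^2/2}\qquad(k=0,1).
\tag{7}
$$

*Proof.* The first claim follows from Sonin's classical argument. The function $W^2+W'^2/(a+t^2)$ has derivative $-2tW'^2/(a+t^2)^2$, so it is largest at $t=0$.

For (7) we use Euler's integral representation. Put
$$
J_k(z,s)=z^k\exp\{i(as+z^2\tanh s)/2\}\,(\cosh s)^{-k-1/2}.
$$
Direct differentiation gives $(\partial_z^2+a+z^2)J_k=-2i\,\partial_sJ_k$. Hence $\int_{\mathbb R}J_k\,ds$ solves Weber's equation. By parity it equals $I_kW_k(z)$, where the beta integral and Stirling's formula give
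$$
I_k=\int_{\mathbb R}\frac{e^{ias/2}\,ds}{(\cosh s)^{k+1/2}}
=\frac{2^{k-1/2}}{\Gamma(k+\frac12)}\Bigl|\Gamma\Bigl(\frac{2k+1+ia}4\Bigr)\Bigr|^2\ge ca^{-1/2}e^{-\pi a/4}.
$$

Now move the integral of $J_k$ to the line $\operatorname{Im}s=\pi/4$. The integrand is holomorphic and decays exponentially between the two lines. On the new line, $|\tanh s|=1$ and $|e^{ias/2}|=e^{-\pi a/8}$. So $|I_kW_k(z)|\le C|z|^ke^{-\pi a/8+|z|^2/2}$, which gives (7). ∎

*Proof of Theorem 4.1.* By Propositions 4.3 and 4.4, only the upper bounds remain.

*Step 1: small $g$, $r=1$.* Put $\rho=\sqrt{1-g^2}$, $a=(\rho g)^{-2}$ and $m(z)=W_1(\rho z)/\rho$. By Lemma 4.5 and (1), $m$ is $g$-admissible and
$$
\|m\|_{\mathcal F}^2\le Ca(1-\rho^2)^{-2}e^{\pi a/4}\le Cg^{-6}e^{\pi/(4g^2)}.
$$

*Step 2: small $g$, $r=2$.* Fix $\rho\in(0,1)$ and an integer $N\ge1$. With $\alpha=\cos^2\frac\pi{4N}$, let $P(x)$ be the Chebyshev polynomial of degree $N$ evaluated at $\alpha x+\alpha-1$. Then
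$$
|P|\le1\text{ on }[-1,1],\qquad P(1)=0,\qquad P'(1)=\frac N2\cot\frac\pi{4N}.
$$
Define
$$
a=\frac4{g\rho^2}\tan\frac\pi{4N},\qquad m(z)=-g\,P\bigl(W_0(\rho z/\sqrt N)\bigr).
$$
Since $W_0(z)=1-az^2/2+O(z^4)$, we have $m(z)=z^2+O(z^4)$. By Lemma 4.5, $|m|\le g$ on $\mathbb R$ and $|m(z)|\le Ca^{N/2}e^{\pi Na/8+\rho^2|z|^2/2}$ on $\mathbb C$. Hence
$$
\limsup_{g\to0}\;g\ln\mathcal E_2(g)\le\frac{\pi N}{\rho^2}\tan\frac\pi{4N}.
$$
The right side tends to $\pi^2/4$ as $N\to\infty$ and $\rho\to1$.

*Step 3: large $g$, a concentrated density.* Put $b=\sqrt a$ and $Y(z)=W_0(iz)$. Then $Y$ is real on $\mathbb R$ and $Y''=(a-t^2)Y$. We need three estimates.

First, on $[0,b]$ the function $Y$ is positive and increasing, and $q=Y'/Y$ satisfies $q(0)=0$ and $q'\le b^2-q^2$. So $0\le Y'\le bY$ there.

Second, $X(t)=\cosh\int_0^t\sqrt{a-s^2}\,ds$ has the same initial data as $Y$ and satisfies $X''\le(a-t^2)X$ on $[0,b)$. Thus $(Y'X-YX')'\ge0$, and so
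$$
Y(b)\ge X(b)\ge\tfrac12e^{\pi a/4}.
$$

Third, for $t\ge b$ put $H=Y'^2+(1+t^2-a)Y^2$. Then
$$
H'=2YY'+2tY^2\le\Bigl(1+\frac{2t}{1+t^2-a}\Bigr)H .
$$
Integrating gives $Y(t)^2\le H(b)e^{t-b}\le(1+a)Y(b)^2e^{t-b}$.

Fix $\eta\in(0,\frac12)$, and let $\tau_0$ be a random variable with density $Z_a^{-1}tY(t)^2e^{-\eta t^2}$ on $(0,\infty)$. Integrating over $[b-1/b,b]$ and using the first two estimates gives, for large $a$,
$$
Z_a\ge cY(b)^2e^{-\eta a}\ge ce^{\pi a/2-\eta a}.
\tag{8}
$$
By the third estimate, the density at $t\ge b$ is at most $Cat\,e^{-(2\eta b-1)(t-b)}$. Therefore $\mathbb E[\tau_0^r;\ \tau_0>b+1]\to0$, and $\mathbb E\tau_0^r\le(b+2)^r$ for large $a$.

*Step 4: large $g$, clipping at a random level.* Put $\kappa=\sqrt{2+4\eta}$, $b=g^{1/r}/\kappa-2$ and $\tau=\kappa\tau_0$, so that $\mathbb E\tau^r\le g$. The density of $\tau$ extends to an odd entire function $\beta$. Define
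$$
m(z)=z^r-\int_0^zrs^{r-1}\int_0^s\beta(u)\,du\,ds .
$$
This function has the parity of $r$ and equals $z^r+O(z^{r+2})$ at the origin. For $t\ge0$ it equals $\mathbb E\min(t,\tau)^r$, which lies in $[0,g]$. By (7) and (8),
$$
|m(z)-z^r|\le Ca\,|z|^{r+2}\exp\Bigl\{-\Bigl(\frac\pi4-\eta\Bigr)a+\frac{1+\eta}{2+4\eta}|z|^2\Bigr\}.
$$
The coefficient of $|z|^2$ is below $\frac12$. So $m$ is $g$-admissible and $\mathcal E_r(g)\le Ca^2e^{-(\pi/2-2\eta)a}$. Since $a\sim g^{2/r}/(2+4\eta)$, letting $g\to\infty$ and then $\eta\to0$ completes the proof. ∎

## 5 B-robustness and the high-dimensional regime

### 5.1 Bounded scores

The scores constructed so far lie in $L^2(F)$ but need not be bounded. We now show that rowwise B-robustness can be added without affecting (4).

Let $\mathcal B$ be the class of entire functions, real on real arguments, such that $\|M(\mathbf x+i\mathbf y)\|e^{-|\mathbf y|^2/3}$ is bounded. Let $\mathbf Z,\mathbf Z'$ be independent standard normal vectors. For $M\in\mathcal B$, the function $\mathbf x\mapsto\mathbb E M(\mathbf x+i\mathbf Z)$ is bounded, and $\mathbb E M(\mathbf a+\mathbf Z'+i\mathbf Z)=M(\mathbf a)$ by the mean value property. Every member of $\mathcal B$ is therefore the smoothing of a bounded function.

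We use Theorem 4.4.2 of Hörmander (1990). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|q|^2e^{-2\varphi}<\infty$, then $\bar\partial h=q$ has a solution with
$$
\int|h|^2e^{-2\varphi}(1+|z|^2)^{-2}\le\int|q|^2e^{-2\varphi}.
\tag{9}
$$

**Lemma 5.1** (Approximation). *Every $g$-admissible function is a limit in Fock norm of $g$-admissible functions in $\mathcal B$.*

*Proof.* *Step 1: reductions.* It suffices to approximate $m$ by members of $\mathcal B$ whose supremum on $\mathbb R$ is at most $g+o(1)$. Their first three Taylor coefficients can then be corrected by $o(1)$ multiples of $z^ke^{-z^2/4}$, $k\le2$. A convex combination with weight $o(1)$ on $(\sin(\omega z)/\omega)^r$, where $\omega^{-r}=g/2$, restores the bound $g$.

It also suffices to approximate $f(z)=m(\rho z)e^{-\eta z^2}$ in this way, for fixed $\rho\in(0,1)$ and $0<4\eta\le\rho-\rho^2$. Indeed $|f|\le g$ on $\mathbb R$, and $f\to m$ in Fock norm as $\eta\to0$ and then $\rho\to1$.

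For $z=x+iy$, put $U(z)=|xy|$ if $|y|\le|x|$, and $U(z)=|z|^2/2$ otherwise. By (2), the function $m(z)e^{iz^2/2}$ has order at most two and is bounded on the edges of the sector $0\le\arg z\le\pi/4$. By Phragmén–Lindelöf it is bounded inside. The same argument in the three mirror sectors, with (2) elsewhere, gives $|m|\le Ce^U$. Since $U\ge y^2/2$,
$$
|f(z)|\le Ce^{\rho U(z)-\eta|z|^2}.
\tag{10}
$$

*Step 2: a subharmonic weight.* Let $\chi_0$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\chi(z)=\chi_0(\epsilon\ln|z|)$ and
$$
\varphi=\rho\chi U+(1-\rho)y^2/4 .
$$
Off the real axis, $U$ has a locally Lipschitz gradient, with $|\nabla U|=|z|$ and nonnegative Laplacian. The Laplacian of $\varphi$ is therefore at least $(1-\rho)/2-C\epsilon$ there. Fix $\epsilon<1$ so small that this is positive. As $\varphi\ge0$ vanishes on $\mathbb R$, it is subharmonic on all of $\mathbb C$.

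For $n\ge1$ put $\varphi_n(z)=n^2\varphi(z/n)$. Then $\varphi_n\ge\rho U$ on $|z|\le2n$. Since $U\le|z|^2/2$ and $U\le|z||y|$, we also have
$$
\varphi_n\le(1+\rho)|z|^2/4,\qquad\varphi_n\le Cn|y|+y^2/4.
\tag{11}
$$

*Step 3: cutting off.* Put $\chi_n(z)=\chi_0(|z|/n)$ and $k_n(z)=(n\sin(z/n)/z)^2$. Then $|k_n|\ge c$ on $|z|\le2n$, and $|k_n|\le Cn^2e^{2|y|}/(1+|z|^2)$ everywhere. Solve $\bar\partial h=(f/k_n)\bar\partial\chi_n$ with the weight $\varphi_n$. By (9) and (10),
$$
\int|k_nh|^2e^{-2\varphi_n-4|y|}\le Cn^4e^{-2\eta n^2}.
\tag{12}
$$

The function $f_n=\chi_nf-k_nh$ is entire. By (12) and the first bound in (11), $f_n\to f$ in Fock norm.

On the strip $|y|\le1$, the function $(1-\chi_n)f$ tends to zero uniformly by (10). There $k_nh$ tends to zero in $L^2$, by (12) and the second bound in (11). The sub-mean-value inequality on unit discs, applied to the entire function $f_n-f$, gives $f_n\to f$ uniformly on $\mathbb R$.

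The same inequality applied to $f_n$ gives $|f_n|\le C_ne^{y^2/4+C_n|y|}$. Hence $\frac12(f_n(z)+\overline{f_n(\bar z)})$ lies in $\mathcal B$ and is the required approximation. ∎

**Theorem 5.2** (Bounded scores suffice). *The inequalities (4) remain true when the infimum defining $\mathcal V(\boldsymbol\gamma)$ is restricted to bounded scores.*

*Proof.* By Lemma 5.1 we may take $m_j\in\mathcal B$ in (6). The matrices $\mathbf u_j\mathbf u_j^\top$ are linearly independent by Step 1 of Theorem 3.1. So there are quadratic forms $Q_j$ with $Q_j(\mathbf u_l)=1_{\{j=l\}}$. Put $t_j=\mathbf u_j^\top\mathbf a$ and $h_j(t)=(m_j(t)-t^re^{-t^2/4})/t^2$, an entire function with $h_j(0)=0$. Define
$$
M_1(\mathbf a)=\ell(\mathbf a)e^{-\mathbf a^\top\mathbf a/4}+\sum_js_j\mathbf e_j\,Q_j(\mathbf a)\,h_j(t_j)\,e^{-(\mathbf a^\top\mathbf a-t_j^2)/4}.
$$

We have $|h_j(t)|\le Ce^{(\operatorname{Im}t)^2/3}/(1+|t|^2)$, and the last factor is a Gaussian in the directions orthogonal to $\mathbf u_j$. Hence $M_1\in\mathcal B$. Also $M_1=\ell+O(|\mathbf a|^3)$ and $M_1(t\mathbf u_j)=s_jm_j(t)\mathbf e_j$.

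With $M$ as in (6), the difference $M-M_1$ is $O(|\mathbf a|^3)$ and vanishes on the $D$ lines $\mathbb R\mathbf u_j$. Its Taylor polynomials $P_n$ have the same two properties. For $0<\eta\le\frac14$, the function $M_1+P_ne^{-\eta\mathbf a^\top\mathbf a}$ therefore lies in $\mathcal B$ and defines a regular functional with the same CIF as $M$. It converges to $M$ in Fock norm as $\eta\to0$ and then $n\to\infty$. ∎

### 5.2 A sharp threshold for the covariance

Write $\operatorname{eff}(\gamma)=\mathcal V_0/\mathcal V(\gamma,\dots,\gamma)$. By Theorem 5.2, the following holds with or without the restriction to bounded scores.

**Theorem 5.3** (Efficiency in high dimensions). *Let $D\to\infty$.*

*(i) For the centre at $\boldsymbol\Sigma=\sigma^2\mathbf I$ and each fixed $\gamma>0$, $\operatorname{eff}(\gamma)\to\{1+\mathcal E_1(\gamma/\sigma)\}^{-1}$.*

*(ii) For the ilr covariance, suppose that the eigenvalues of $\boldsymbol\Sigma$ stay in a fixed compact subset of $(0,\infty)$. Define $\gamma_D$ by*
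$$
\sum_{j=1}^D\exp\Bigl(\frac{\pi^2s_j}{4\gamma_D}\Bigr)=D^2,\qquad s_j=\frac{D-1}D\,\sigma_j^2 .
$$
*Then $\operatorname{eff}(\alpha\gamma_D)\to1$ for every $\alpha>1$, and $\operatorname{eff}(\alpha\gamma_D)\to0$ for every $\alpha\in(0,1)$. At $\boldsymbol\Sigma=\sigma^2\mathbf I$,*
$$
\gamma_D=\frac{\pi^2\sigma^2}{4\ln D}.
$$

*Proof.* *Part (i).* Here $s_j=\sigma$, $\mathcal V_0=(D-1)\sigma^2$ and $\lambda_\pm\to1$. Apply (4).

*Part (ii).* The numbers $s_j$ and $\lambda_\pm$ are bounded away from zero and infinity, and $\mathcal V_0=(\operatorname{tr}\boldsymbol\Sigma)^2+\operatorname{tr}(\boldsymbol\Sigma^2)$ has order $D^2$.

The numbers $q_j=\exp\{\pi^2s_j/(4\gamma_D)\}\ge1$ have average $D$, so $\gamma_D$ has order $1/\ln D$. By Theorem 4.1, $\mathcal E_2(\alpha\gamma_D/s_j)=q_j^{1/\alpha+o(1)}$ uniformly in $j$. Thus (4) gives
$$
\frac1{\operatorname{eff}(\alpha\gamma_D)}-1\;\asymp\;\frac1D\cdot\frac1D\sum_jq_j^{1/\alpha+o(1)}.
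$$

Fix $\nu$ strictly between $1/\alpha$ and $1$, and apply Jensen's inequality to the average of the $q_j^\nu$. If $\alpha>1$, the right side is eventually at most $D^{\nu-1}\to0$. If $\alpha<1$, it is eventually at least $D^{\nu-1}\to\infty$. ∎

### 5.3 Comparison with existing estimators

**Remark 5.4** (Coordinate-wise estimators). Consider the location functional of Templ (2026, Section 5) with an odd, monotone $\psi$-function of supremum $c_\psi$. If $v_{jl}\ne0$, the $l$th entry of its CIF tends to $\pm c_\psi/d_l$ as $\delta\to\infty$, where $d_l$ is the slope of the $l$th estimating equation. Gaussian integration by parts gives $d_l\le c_\psi\sqrt{2/(\pi\Sigma_{ll})}$. In the Helmert basis every $v_{1l}$ is nonzero, so
$$
\gamma_1^*\ge\sqrt{(\pi/2)\operatorname{tr}\boldsymbol\Sigma}
$$
for every tuning. At a spherical model this has order $\sqrt D$. By Theorems 4.1 and 5.3(i), any fixed efficiency below one is compatible with a sensitivity that does not grow with $D$.

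**Remark 5.5** (Clipping and Fourier scores). The standard scores are suboptimal even in the scalar problem. Clipping $x^r$ gives a sensitivity equal to the supremum of the score, which is subject to Hampel's floor ($\sqrt{\pi/2}$ when $r=1$). For large $g$, the resulting excess variance has the logarithmic order of the normal tail at $g^{1/r}$.

The argument and log-modulus of the empirical characteristic function at frequency $\omega$ give $m(t)=\sin(\omega t)/\omega$ and $m(t)=2(1-\cos\omega t)/\omega^2$. In both cases $\ln\|m\|_{\mathcal F}^2\sim\omega^2$ as $\omega\to\infty$. The table lists the leading term of the logarithm of the excess variance.

| | $r=1$, $g\to0$ | $r=2$, $g\to0$ | $r=1$, $g\to\infty$ | $r=2$, $g\to\infty$ |
|---|---|---|---|---|
| Clipping | infeasible | infeasible | $-g^2/2$ | $-g/2$ |
| One frequency | $1/g^2$ | $4/g$ | $-4\ln g$ | $-2\ln g$ |
| Optimum | $\pi/(4g^2)$ | $\pi^2/(4g)$ | $-\pi g^2/4$ | $-\pi g/4$ |

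## 6 Discussion

The gross cellwise sensitivity on the simplex has no positive floor. What limits it is variance, and Theorems 3.1 and 4.1 give the exchange rate. Each part is paid for separately, on the scale of its conditional standard deviation given the other parts. Near full efficiency, the optimal loss is Huber's loss raised to the power $\pi/2+o(1)$.

Templ (2026) names the overlap between the propagation directions as one difficulty for large $D$. For the trade-off studied here, the overlap enters only through the cubes $R_{jk}^3$, and at a spherical model it changes the excess variance by a factor $1+O(D^{-2})$. For the covariance, a large $D$ helps. Only $D$ of its $D(D-1)/2$ directions respond to a single contaminated part, so these directions can carry a large variance before the total is affected.

### Assumptions and limitations

(a) **Normality.** The constants are specific to the logistic-normal model. We make no claim under other clean laws.

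(b) **Errors independent of the clean value.** This is part of Definition 2.1, and it is why there is no floor. If the factor $\delta$ may depend on the clean row, the lower bounds remain valid but the constructions do not apply.

(c) **Local optimality.** As in Hampel's problem, the variance and the sensitivity are evaluated at a given model and to first order in the contamination fraction. The constructed functionals are tuned to that model, and their scores, though bounded, may be large. Remark 3.3 gives a finite-sample lower bound, but we prove no matching finite-sample upper bound and no breakdown value.

(d) **Intermediate sensitivities.** Theorem 3.1 holds for every $\boldsymbol\gamma$. At moderate $g$, however, $\mathcal E_r(g)$ is given only as the value of a scalar convex problem, for which we have no closed form.
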